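# PAINLEVÉ–KURATOWSKI LIMITS OF RANDOMLY SAMPLED CONVEX SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the compact feasible set of a continuous unified set optimization problem by $n$ independent random points and study the limits of the resulting solution sets. The almost sure upper limit is determined by an integral test. For convex problems in finitely many variables under uniform sampling, it is the whole set $W$ of weak minimizers. If $W$ is not a singleton, a point belongs to the lower limit in probability exactly when the expected number of sampled solutions in each of its neighborhoods tends to infinity. A point of $W$ can violate this condition only if $W$ is flat there, in a sense expressed through the oriented distance scalarization. For polyhedral problems, every flat point violates it. The almost sure lower limit is the same set for semialgebraic convex problems, but not for all convex problems. Finally, retaining the $k_n=o(n)$ best points of each scalar problem gives almost sure convergence to $W$ for every convex problem if $k_n/\log\log n\to\infty$, and this order cannot be lowered.

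**Mathematics Subject Classification.** 49J53, 60D05, 90C29, 90C31.

*Keywords.* Unified set optimization, oriented distance function, Painlevé–Kuratowski convergence, random sampling, nondominated points.

## 1. INTRODUCTION

A basic question in set optimization is what happens to the solution set when the feasible set is approximated. The usual answers are sufficient conditions for the upper or the lower part of Painlevé–Kuratowski convergence; see [8, 14, 17].

Scalarization is a convenient tool for this purpose. The oriented distance function of Hiriart-Urruty [10] was extended to pairs of sets by Ha [9], and the continuity and convexity of such extensions were studied by Huerga *et al.* [11]. Khushboo and Lalitha [16] used it for the unified preference relation of [15]. Given feasible sets $M_n$ converging to $M$, they considered the union $E_n$ of the solution sets of a family of scalar problems on $M_n$. For a closed convex pointed solid ordering cone, Corollary 5.6 of [16] gives

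$$\{\text{strict minimizers}\}\subseteq \operatorname{Li}E_n\subseteq \operatorname{Ls}E_n\subseteq\{\text{weak minimizers}\}.\tag{1.1}$$

The outer sets can be far apart, even for linear problems. Then (1.1) identifies neither limit and does not decide whether $E_n$ converges.

The simplest approximation used in computation is a random sample of $M$. Convergence theorems for stochastic search in vector optimization typically allow a fixed tolerance [20] or assume that every weakly efficient point is efficient [19]. Without such an assumption, nondominated sample points are observed to persist far from the efficient set [12]. The number of nondominated points has been studied since Barndorff-Nielsen and Sobel [4], mainly for the componentwise order on cubes [1, 13] and on planar regions [2, 7]. To our knowledge, the two limits in (1.1) have not been determined for random samples, even in multiobjective linear programming.

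In this paper we study these limits in the unified setting of [16], with an open preference set. We first determine $\operatorname{Ls}E_n$ for every continuous problem on a compact set. Our main results concern convex problems on a convex body in $\mathbb R^d$, sampled uniformly. They need no strict convexity, smoothness or error bound. Let $W$ be the set of weak minimizers.

- Almost surely $\operatorname{Ls}E_n=W$. Thus $E_n$ can converge almost surely to the closure of the minimal solutions only if that closure is $W$.
- If $W$ is not a singleton, a point is approximated by $E_n$ in probability if and only if the expected number of points of $E_n$ in each of its neighborhoods diverges. This expectation is an explicit integral.
- A point $b\in W$ can fail to be approximated in probability only if it is *flat*. This means that, near $b$, the set $W$ lies in the affine hull of the solution set of the scalar problem with parameter $b$, and that this hull has dimension strictly between $0$ and $d$. For polyhedral problems the converse holds too.
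- For semialgebraic data, approximation in probability implies almost sure approximation.

For polyhedral problems with a semialgebraic cone, we thereby obtain both limits explicitly, together with a necessary and sufficient condition for convergence. We also prove a law of large numbers for $|E_n|$, and we give a modification of the scheme that converges almost surely for every convex problem.

Two ideas come from earlier work. The integral test is analogous to a test of Goldie and Resnick [6] for records that dominate all earlier observations. The comparison of overlapping convex sets of equal volume is inspired by the cap coverings of Bárány and Larman [3]. Here the caps are replaced by sublevel sets of the scalarizing function.

Section 2 fixes the setting and collects geometric lemmas. Section 3 treats the upper limit, Section 4 the number of sampled solutions, and Section 5 the lower limit. The modified scheme is studied in Section 6, and Section 7 concludes.

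## 2. PRELIMINARIES

Throughout, $Y$ is a real normed space and $S$ is an open proper subset of $Y$ with $S+S\subseteq S$ and $0\in\operatorname{cl}S$. The set $M$ is a nonempty compact subset of a normed space, and $F:M\rightrightarrows Y$ is continuous with nonempty compact values. For $x,u\in M$ we write $x\prec u$ if $F(u)\subseteq F(x)-S$. We consider the problem

$$(\mathrm P)\qquad S\text{-Minimize }F(x)\quad\text{subject to } x\in M.$$

Put $D(u):=\{x\in M:x\prec u\}$ and $W:=\{u\in M:D(u)=\emptyset\}$. The points of $W$ are the $S$-$l$-minimizers of [16]. For $S=-\operatorname{int}K$, with $K$ a solid convex cone, they are the weak $l$-minimal solutions.

Let $\Delta_S(y):=d(y,S)-d(y,S^c)$ and

$$\Theta(x,u):=\sup_{v\in F(u)}\ \inf_{y\in F(x)}\Delta_S(y-v).$$

The scalar problem $(\mathrm P(u))$ is to minimize $\Theta(\cdot,u)$ over $M$. We denote its solution set by $A(u)$.

**Lemma 2.1.** *The function $\Theta$ is continuous, and the following assertions hold:*

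(i) *$x\prec u$ if and only if $\Theta(x,u)<0$.*

(ii) *If $x\prec y$, then $\Theta(x,u)<\Theta(y,u)$ for every $u$.*

(iii) *$\Theta(u,u)=0$ and $A(u)\subseteq W$ for every $u$. If $u\in W$, then $u\in A(u)$.*

*Proof.* Continuity holds because $\Delta_S$ is Lipschitz and $F$ is continuous in the Hausdorff metric. As the values of $F$ are compact, (i) and (ii) follow from Theorem 3.1(ii) and Lemma 3.10(ii) of [16]. Since $0\in\operatorname{cl}S$, we have $\Theta(u,u)\le0$. Strict inequality would give $u\prec u$, contrary to (ii). The rest follows from (i) and (ii). □

Let $X_1,X_2,\dots$ be independent random points whose common law $\mu$ has support $M$, and let $M_n:=\{X_1,\dots,X_n\}$. Let $(\mathrm P_n(u))$ be the problem of minimizing $\Theta(\cdot,u)$ over $M_n$. By Lemma 2.1,

$$E_n:=\bigcup_{u\in M_n}\operatorname{argmin}\mathrm P_n(u)=\{x\in M_n:D(x)\cap M_n=\emptyset\}.$$

A point belongs to $\operatorname{Ls}E_n$ (resp. $\operatorname{Li}E_n$) if each of its neighborhoods meets $E_n$ for infinitely many (resp. all large) $n$. Neighborhoods are taken in $M$. The *lower limit in probability* is the closed set

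$$L:=\{b\in M:\ \mathbb P(E_n\cap U\ne\emptyset)\to1\text{ for every neighborhood }U\text{ of }b\}.$$

The function $p(x):=\mu(D(x))$ is lower semicontinuous and vanishes exactly on $W$. For a Borel set $U\subseteq M$, put $G(U,t):=\mu\{x\in U:p(x)\le t\}$. For $n\ge2$, the expected number of sampled solutions in $U$ is

$$\nu_n(U):=\int_U n(1-p)^{n-1}\,d\mu=\int_0^1n(n-1)(1-t)^{n-2}G(U,t)\,dt.\tag{2.1}$$

In particular, $\nu_n(U)\ge nG(U,1/n)/e$, and $\nu_n(U)$ is bounded if $G(U,t)=O(t)$.

**Definition 2.2.** We call (P) *convex* if the following conditions hold:

(a) $M$ is a convex body in $\mathbb R^d$, that is, a compact convex set with nonempty interior.

(b) The sample is uniform on $M$. We then let $\mu$ denote Lebesgue measure on $\mathbb R^d$, scaled so that $\mu(M)=1$.

(c) Each function $g=\Theta(\cdot,u)$ has convex sublevel sets, and $g(y)<g(x)$ implies $g<g(x)$ on the open segment between $x$ and $y$.

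Condition (c) holds if $S=-\operatorname{int}K$ and $F$ is $K$-convex, that is,

$$\tau F(x)+(1-\tau)F(x')\subseteq F(\tau x+(1-\tau)x')+K\qquad(0\le\tau\le1).$$

Indeed, $\Delta_S$ is then convex and $K$-monotone, so $\Theta(\cdot,u)$ is convex; compare [11].

For the rest of this section (P) is convex. A *cell* is a set

$$C(u,s):=\{x\in M:\Theta(x,u)\le s\},\qquad s>\min_M\Theta(\cdot,u).$$

Continuity of families of sets refers to the Hausdorff metric.

**Lemma 2.3.** *The following assertions hold:*

(i) *Cells are convex bodies and depend continuously on $(u,s)$. If $x$ lies in a cell $C$, then $D(x)\subseteq C$, and so $p(x)\le\mu(C)$. If $u\notin W$, then $C(u,0)=\operatorname{cl}D(u)$ contains $u$ and has measure $p(u)>\mu(A(u))$.*

(ii) *Let $0<t<1$. The set of $u$ with $\mu(A(u))<t$ is open. For such $u$, exactly one of the cells $C(u,s)$ has measure $t$. This cell, denoted by $C_t(u)$, is continuous in $u$, and it contains $u$ if $p(u)\le t$.*

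(iii) *If $0<t<p(u)$, then $C(u,0)$ contains a convex body of measure $t$ on which $p\le t$.*

*Proof.* (i) By (c), $C(u,s)$ is the closure of the nonempty convex set $\{\Theta(\cdot,u)<s\}$, which is open in $M$. So it is a convex body of the same measure as that set, and it is lower semicontinuous in $(u,s)$. Upper semicontinuity follows from the continuity of $\Theta$. The inclusion $D(x)\subseteq C$ is Lemma 2.1(ii). For $u\notin W$, the set $A(u)$ is a proper closed subset of the convex body $C(u,0)$, so it has smaller measure.

(ii) As $s$ varies, the nested cells $C(u,s)$ grow continuously from $A(u)$ to $M$. Nested convex bodies of equal measure coincide, which gives existence and uniqueness. For small $\eta>0$, choose $s_\pm$ with $\mu(C(u,s_\pm))=t\pm\eta$. For $u'$ near $u$, part (i) shows that $C_t(u')$ exists and lies between $C(u',s_-)$ and $C(u',s_+)$. Letting $\eta\to0$ gives continuity. If $p(u)\le t$, then $C_t(u)$ contains $A(u)\ni u$ when $u\in W$, and contains $C(u,0)\ni u$ otherwise.

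(iii) Take $C_t(u)$ if $\mu(A(u))<t$. Otherwise take a homothetic copy of $A(u)$ inside $A(u)$. □

When a point $b\in M$ is fixed, we write

$$U_r:=\{x\in M:|x-b|<r\},\qquad \kappa:=\min\{1,r/\operatorname{diam}M\}^d.$$

If a convex set $C\subseteq M$ meets $U_r$, then shrinking $C$ towards a point of $C\cap U_r$ gives

$$\mu(C\cap U_{2r})\ge\kappa\,\mu(C).\tag{2.2}$$

Suppose that $\mu(W\cap U_{2r})=0$. By (2.2), every set $A(u)$ that meets $U_r$ is null. Hence, by Lemma 2.3,

$$C_t(x)\text{ exists and contains }x\quad\text{whenever }x\in U_r,\ 0<t<1\text{ and }p(x)\le t.\tag{2.3}$$

We next introduce an affine invariant distance between convex bodies. For a compact convex set $C$ and $\lambda\ge1$, put

$$C^{[\lambda]}:=C+\tfrac{\lambda-1}{2}(C-C).$$

This operation is monotone in $C$ and $\lambda$, and $(C^{[\lambda]})^{[\lambda']}=C^{[\lambda\lambda']}$. Therefore

$$\varrho(C,C'):=\log\min\{\lambda\ge1:\ C\subseteq C'^{[\lambda]},\ C'\subseteq C^{[\lambda]}\}$$

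is a metric on convex bodies. It is continuous in the Hausdorff metric. The Rogers–Shephard inequality $\mu(C-C)\le\binom{2d}{d}\mu(C)$ of [18] gives

$$\mu(C^{[\lambda]})\le(4\lambda)^d\mu(C).\tag{2.4}$$

**Lemma 2.4.** *Let $I\subseteq C$ be convex bodies and $\theta:=d\,\mu(C)/\mu(I)$. Then $C-C\subseteq\theta(I-I)$ and $C\subseteq I^{[3\theta]}$. Consequently, any two convex bodies satisfy*

$$\mu(C\cap C')\le3d\,e^{-\varrho(C,C')}\max\{\mu(C),\mu(C')\}.\tag{2.5}$$

*Proof.* Fix a direction. Let $\ell_C$ be the length of a longest chord of $C$ in this direction, and let $a_C$ be the $(d-1)$-volume of the projection of $C$ along it. Chord length is concave on the projection, so $\ell_Ca_C/d\le\operatorname{vol}C\le\ell_Ca_C$. The same holds for $I$, and $a_I\le a_C$. Hence $\ell_C\le\theta\ell_I$, which is the first inclusion. It gives $C\subseteq I+\theta(I-I)\subseteq I^{[3\theta]}$. For (2.5), take $I=C\cap C'$ when this set has positive measure. □

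**Lemma 2.5.** *Let $Z$ be a Borel set with $\mu(Z)\le Ht$, and let $\kappa>0$. Let $\mathcal C$ be a family of convex bodies with $\mu(C)=t$ and $\mu(C\cap Z)\ge\kappa t$. Then there are at most $2H/\kappa$ members $C_i$ of $\mathcal C$ such that every $C\in\mathcal C$ satisfies $\mu(C\cap C_i)\ge\kappa^2t/(2H)$ for some $i$.*

*Proof.* We may assume that $\mathcal C\neq\emptyset$, so that $\kappa\le\min\{1,H\}$. Suppose that $J=\lfloor2H/\kappa\rfloor+1$ members had pairwise intersections of measure less than $\kappa^2t/(2H)$. Bonferroni's inequality would give

$$Ht\ge J\kappa t-\binom J2\frac{\kappa^2t}{2H}\ge\frac{J\kappa t}{2}>Ht.$$

Hence a maximal subfamily with such small intersections has the required properties. □

## 3. UPPER LIMIT OF THE SAMPLED SOLUTION SETS

The first theorem needs no convexity. We use the convention $1/0=\infty$.

**Theorem 3.1.** *Almost surely,*

$$\operatorname{Ls}E_n=\Big\{b\in M:\ \int_U\frac{d\mu}{p}=\infty\ \text{ for every neighborhood }U\text{ of }b\Big\}\subseteq W.$$

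*Proof.* Since $M$ has a countable base, it suffices to treat one open set $U$. We show that $U$ meets $E_n$ infinitely often with probability one if the integral diverges, and with probability zero otherwise. Let $B_n:=\{X_n\in U\cap E_n\}$. Then

$$\sum_n\mathbb P(B_n)=\int_U\sum_n(1-p)^{n-1}d\mu=\int_U\frac{d\mu}p .$$

Suppose that the integral is finite. Almost surely, only finitely many $B_n$ occur. The corresponding points have $p>0$, so each is eventually dominated by a sample point. Every point of $E_n$ is some $X_i\in E_i$. Hence $E_n\cap U=\emptyset$ for large $n$.

Suppose that the integral is infinite, and fix $0<\varepsilon<1$. The events $B_n':=\{X_n\in U,\ p(X_n)\le\varepsilon/n\}$ are independent, and

$$\sum_n\mathbb P(B'_n)=\int_U\lfloor\varepsilon/p\rfloor\,d\mu=\infty,\qquad \mathbb P(B'_n\setminus B_n)\le\varepsilon\,\mathbb P(B_n').$$

Let $N$ and $N'$ count the indices $n\in[n_0,n_1]$ for which $B_n'$ and $B'_n\setminus B_n$ occur, respectively. By Chebyshev's inequality, $\mathbb P(N\le\mathbb EN/2)\to0$ as $n_1\to\infty$. By Markov's inequality, $\mathbb P(N'\ge\mathbb EN/2)\le2\varepsilon$. So some $B_n$ with $n\ge n_0$ occurs with probability at least $1-2\varepsilon$. As $\varepsilon$ and $n_0$ are arbitrary, infinitely many $B_n$ occur almost surely.

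The inclusion in $W$ holds because $p$ is bounded away from zero near each point outside $W$. □

In particular, $L\subseteq W$. For convex problems the last inclusion in (1.1) is always an equality.

**Theorem 3.2.** *If* (P) *is convex, then $\operatorname{Ls}E_n=W$ almost surely.*

*Proof.* Let $b\in W$ and $r>0$. If $\mu(W\cap U_{2r})>0$, then the integral over $U_{2r}$ is infinite. Otherwise (2.2), applied to $C_t(b)$, gives $G(U_{2r},t)\ge\kappa t$ for $0<t<1$. Hence

$$\int_{U_{2r}}\frac{d\mu}{p}=\int_0^\infty G(U_{2r},t)\,\frac{dt}{t^2}=\infty.\qquad\square$$

**Remark 3.3.** The theorem does not depend on our use of weak minimality within the sample. Let (P) be convex with $S=-\operatorname{int}K$, $K$ closed, and $\mu(W)=0$. By Lemma 2.3(i), almost surely $\Theta(X_i,X_j)\neq0$ for all $i\ne j$. So the weak minimal, minimal and strict minimal points of $M_n$ coincide.

Convexity cannot be omitted from Theorem 3.2.

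**Example 3.4.** Let $M=[0,1]$ be sampled uniformly, $S=(-\infty,0)$ and $F(x)=\{x^2(1-x)\}$. Then $W=\{0,1\}$ and $p(x)\ge x\sqrt{1-x}$, so $1/p$ is integrable near $1$. Almost surely, the sets $E_n$ are singletons converging to $\{0\}$.

## 4. NUMBER OF SAMPLED SOLUTIONS

In this section (P) is convex. We show that a large expected number of solutions forces a large actual number.

**Lemma 4.1.** *Let $w_n:M\to[0,1]$ be Borel functions and $m_n:=\int w_n\,d\nu_n$. Suppose that*

$$m_n\to\infty,\qquad \sup\{p(x):w_n(x)>0\}\to0,\qquad \int w_n\,(np)^{d+1}d\nu_n=o(m_n^2).$$

*Then $m_n^{-1}\sum_{x\in E_n}w_n(x)\to1$ in probability.*

*Proof.* Let $N:=\sum_{x\in E_n}w_n(x)$ and $q(x,y):=\mu(D(x)\cap D(y))$. Then $\mathbb EN=m_n$ and

$$\mathbb EN^2\le m_n+n^2\iint w_n(x)w_n(y)\big(1-p(x)-p(y)+q(x,y)\big)^{n-2}d\mu(x)\,d\mu(y).$$

Fix $0<\varepsilon\le1/2$, and take $n$ so large that $p\le\varepsilon$ wherever $w_n>0$. For such points,

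$$1-p(x)-p(y)+q\le(1-p(x))(1-p(y))(1+4q).$$

Hence the pairs with $nq\le\varepsilon$ contribute at most $(1-\varepsilon)^{-2}e^{4\varepsilon}m_n^2$.

Now let $nq>\varepsilon$ and, by symmetry, $p(y)\le p(x)$. Lemma 2.4, applied to $C(x,0)\cap C(y,0)\subseteq C(y,0)$, gives

$$y\in C(x,0)^{[\lambda]},\qquad\lambda=3d\,np(x)/\varepsilon.$$

By (2.4), for fixed $x$ these points $y$ form a set of measure at most $(12d\,np(x)/\varepsilon)^dp(x)$. The integrand is at most $2w_n(x)(1-p(x))^{n-1}$. So all pairs with $nq>\varepsilon$ contribute at most

$$4(12d/\varepsilon)^d\int w_n\,(np)^{d+1}d\nu_n=o(m_n^2).$$

As $\varepsilon$ is arbitrary, $\operatorname{Var}N=o(m_n^2)$. □

This gives a law of large numbers with no regularity assumption beyond convexity.

**Theorem 4.2.** *If* (P) *is convex and $\mathbb E|E_n|\to\infty$, then $|E_n|/\mathbb E|E_n|\to1$ in probability.*

*Proof.* Put $m:=\nu_n(M)$, $t:=1/n$, $H:=em$ and $Z:=\{p\le t\}$, so that $\mu(Z)\le Ht$. Apply Lemma 2.5, with $\kappa=1$, to all convex bodies of measure $t$ contained in $Z$.

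Let $t<p(x)\le jt$. By Lemma 2.3(iii), $C(x,0)$ contains one of these bodies. It therefore meets some $C_i$ in measure at least $t/(2H)$, and Lemma 2.4 gives $x\in C_i^{[6djH]}$. By (2.4),

$$nG(M,j/n)\le c\,j^dm^{d+1}\qquad(j\ge1),$$

where $c$ depends only on $d$. Since $(1-p)^{n-1}\le e^{-np/2}$, the choice $T:=\lceil4(d+2)\log m\rceil$ yields

$$\nu_n\{np\ge T\}\le c\,m^{d+1}\sum_{j\ge T}(j+1)^de^{-j/2}=O(1/m).$$

So with probability tending to one, $E_n\subseteq\{np<T\}$. Also $T/n\to0$, because $m\le n$. Lemma 4.1 applies to the indicator of $\{np<T\}$ and completes the proof. □

To localize the argument we need the following tail estimate.

**Lemma 4.3.** *Let $b\in M$ and $r,H>0$. There are finite numbers $\psi(j)$, $j=0,1,\dots$, independent of $n$ and tending to zero, with the following property. If $n\ge2$ and*

$$\int_{U_{2r}}(1+np)^{-d-1}d\nu_n\le H,\tag{4.1}$$

*then $\nu_n(U_r\cap\{np\ge j\})\le\psi(j)$ for every $j$.*

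*Proof.* Put $T_j:=\{x\in U_r:j\le np(x)<j+1\}$. It suffices to bound $\nu_n(T_j)$ by a summable sequence independent of $n$. By (4.1),

$$\nu_n(U_{2r}\cap\{np\le j+1\})\le(j+2)^{d+1}H,\qquad G(U_{2r},1/n)\le e2^{d+1}H/n.\tag{4.2}$$

The first inequality deals with $j<j_0:=\lceil e2^{d+3}H/\kappa\rceil$. For $j\ge j_0$ and $x\in T_j$, define

$$R_x:=\{y\in C(x,0)\cap U_{2r}:\ 1/n<p(y)\le(1-\kappa/4)p(x)\}.$$

By (2.2), $C(x,0)\cap U_{2r}$ has measure at least $\kappa p(x)$. The upper restriction on $p(y)$ removes measure at most $\kappa p(x)/4$, by Lemma 2.3(iii). So does the lower restriction, by (4.2). Hence

$$\mu(R_x)\ge\kappa j/(2n).$$

For $y\in R_x$ we have $1-p(y)\ge(1-p(x))(1+\kappa p(x)/4)$, and therefore

$$(1-p(x))^{n-1}\le e^{-\kappa j/16}(1-p(y))^{n-1}.$$

Moreover $C(y,0)\subseteq C(x,0)$, so Lemma 2.4 gives $x\in C(y,0)^{[\lambda]}$ with $\lambda=3d(j+1)/(np(y))$. Since $np(y)>1$, it follows from (2.4) that, for each $y$,

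$$\mu\{x\in T_j:y\in R_x\}\le(12d(j+1))^d/n.$$

We integrate over the pairs $(x,y)$ with $x\in T_j$ and $y\in R_x$. The last three estimates and (4.2) give

$$\frac{\kappa j}{2}\,\nu_n(T_j)\le e^{-\kappa j/16}(12d(j+1))^d(j+2)^{d+1}H.$$

This bound is summable in $j$. □

## 5. LOWER LIMIT OF THE SAMPLED SOLUTION SETS

Throughout this section (P) is convex. If $W$ is a singleton, then $E_n$ converges to $W$ almost surely, by Theorem 3.1 and compactness. The next lemma describes the cells near a point where there are few sampled solutions.

**Lemma 5.1.** *Let $b\in M$ and $r>0$ satisfy $\mu(W\cap U_{2r})=0$ and $W\not\subseteq U_r$. Suppose that $0<t<1$, $H\ge1$ and $G(U_{2r},t)\le Ht$. Put $J:=\lfloor2H/\kappa\rfloor$ and $\lambda:=6dH/\kappa^2$. Then the following assertions hold:*

(i) *There are at most $J$ cells $C_i$ of measure $t$ such that every cell $C$ of measure $t$ meeting $U_r$ satisfies $\varrho(C,C_i)\le\log\lambda$ for some $i$.*

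(ii) *If $x\in U_{r/2}$ and $p(x)\le t$, then $\operatorname{diam}C_t(x)\ge\frac r2\lambda^{-2J}$.*

*Proof.* (i) Apply Lemma 2.5 to $Z=U_{2r}\cap\{p\le t\}$, using (2.2), and then apply (2.5).

(ii) For a cell $C$, let $\phi(C):=\max_{y\in C}|y-x|$. The definition of $\varrho$ gives

$$|\log\phi(C)-\log\phi(C')|\le\varrho(C,C').$$

We claim that every number $\sigma$ with $\phi(C_t(x))\le\sigma<r/2$ equals $\phi(C)$ for some cell $C$ of measure $t$.

Take $a\in W\setminus U_r$ and put $u_\tau:=(1-\tau)x+\tau a$. Let $\tau^*$ be the supremum of those $\tau\in[0,1]$ for which $C_t(u_\tau)$ exists and $\phi(C_t(u_\tau))\le\sigma$. The map $A(\cdot)$ has closed graph. Hence $A(u_{\tau^*})$ contains a point within distance $\sigma$ of $x$. It therefore meets $U_r$ and is null. By Lemma 2.3(ii), $C_t(u_\tau)$ exists and is continuous near $\tau^*$, so $\phi(C_t(u_{\tau^*}))\le\sigma$. We have $\tau^*<1$, since $a\in A(a)$ and $|a-x|>r/2$. By the definition of $\tau^*$, equality must hold, which proves the claim.

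These cells lie in $U_r$. By (i), the interval $[\log\phi(C_t(x)),\log(r/2))$ is covered by $J$ intervals of length $2\log\lambda$. Hence $\phi(C_t(x))\ge\frac r2\lambda^{-2J}$. Finally, $x\in C_t(x)$ by (2.3). □

We now characterize the lower limit in probability.

**Theorem 5.2.** *Let* (P) *be convex, $b\in M$ and $W\ne\{b\}$. The following assertions are equivalent:*

(a) *$b\in L$.*

(b) *$n\int_U(1-p)^{n-1}d\mu\to\infty$ for every neighborhood $U$ of $b$.*

(c) *$|E_n\cap U|\to\infty$ in probability for every neighborhood $U$ of $b$.*

*If they fail, then there is a subsequence $(n_k)$ such that*

$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \mathbb P(E_{n_k}\cap U_\delta\ne\emptyset)=0.\tag{5.1}$$

*Proof.* Assume (b) and fix $r>0$. The integral in (4.1) tends to infinity, since otherwise Lemma 4.3 would bound $\nu_n(U_r)$ along a subsequence. Let $w_n$ equal $(1+np)^{-d-1}$ on $U_{2r}\cap\{p\le n^{-1/2}\}$ and zero elsewhere. As $\nu_n\{p>n^{-1/2}\}\to0$, we have $m_n\to\infty$.

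We cannot bound $\int w_n(np)^{d+1}d\nu_n$ by a multiple of $m_n$ for this weight, so we restrict to a single layer. Put

$$Z_{n,j}:=\{x\in U_{2r}:\ j\le np(x)<j+1,\ p(x)\le n^{-1/2}\},\qquad m_{n,j}:=\nu_n(Z_{n,j}).$$

We claim that

$$\sup_{j\ge0}\ (j+2)^{-d-1}m_{n,j}\to\infty.\tag{5.2}$$

Otherwise, along a subsequence and for some constant $H'$,

$$\nu_n(U_{2r}\cap\{np\le j+1\})\le(j+2)^{d+2}H'\qquad(j\ge0).$$

Taking $j=0$ gives $G(U_{2r},1/n)\le e2^{d+2}H'/n$. These are the inequalities (4.2) with $H'$ in place of $H$ and the exponent $d+2$ in place of $d+1$. The proof of Lemma 4.3 uses (4.1) only through (4.2), and its final bound remains summable after this change. So $\nu_n(U_r)$ is bounded along the subsequence, contrary to (b). This proves (5.2).

Choose $j_n$ with $(j_n+2)^{-d-1}m_{n,j_n}\to\infty$. Then

$$\int_{Z_{n,j_n}}(np)^{d+1}d\nu_n\le(j_n+1)^{d+1}m_{n,j_n}=o(m_{n,j_n}^2).$$

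Lemma 4.1, applied to the indicator of $Z_{n,j_n}$, gives (c). Clearly (c) implies (a).

It remains to derive (5.1) when (b) fails. Choose $r$, $H_0$ and a subsequence along which $\nu_n(U_{2r})\le H_0$. Decreasing $r$, we may assume that $W\not\subseteq U_r$. Since $\nu_n(U_{2r})\ge n\mu(W\cap U_{2r})$, the set $W\cap U_{2r}$ is null.

Fix an integer $j\ge1$ and put $t:=j/n$. Along the subsequence,

$$n(1-t)^{n-1}G(U_{2r},t)\le H_0.$$

Thus for large $n$ we have $G(U_{2r},t)\le Ht$, where $H\geq 1$ depends only on $j$ and $H_0$. So Lemma 5.1 applies.

Let $\delta<r/2$. By (2.3) and Lemma 5.1, each $x\in U_\delta$ with $p(x)\le t$ lies in one of at most $J$ convex bodies $B=C_i^{[\lambda]}$ satisfying

$$\mu(B)\le(4\lambda)^dt,\qquad\operatorname{diam}B\ge\tfrac r2\lambda^{-2J}.$$

Let $I$ be the intersection of $B$ with the closed ball of radius $\delta$ about $b$. The first inclusion of Lemma 2.4 gives $\mu(I)\le2d\delta\,\mu(B)/\operatorname{diam}B$. Therefore $nG(U_\delta,j/n)\le c_j\delta$, with $c_j$ independent of $n$ and $\delta$. By Lemma 4.3, for large $n$ in the subsequence,

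$$\mathbb P(E_n\cap U_\delta\ne\emptyset)\le\nu_n(U_\delta)\le c_j\delta+\psi(j).$$

Letting $\delta\to0$ and then $j\to\infty$ proves (5.1), which excludes (a). □

In Example 3.4 the point $0$ satisfies (a) but not (b). So convexity is needed here too.

We next locate the points of $W\setminus L$ geometrically.

**Definition 5.3.** A point $b\in W$ is *flat* if $0<\dim A(b)<d$ and $W\cap U\subseteq\operatorname{aff}A(b)$ for some neighborhood $U$ of $b$.

**Theorem 5.4.** *If* (P) *is convex, then every point of $W\setminus L$ is flat.*

*Proof.* Let $b\in W\setminus L$, so that $W\ne\{b\}$. As in the preceding proof, Lemma 5.1 applies with fixed $r,J,\lambda$ along a sequence $t\to0$. For $x\in W\cap U_r$, the set $A(x)$ is null and $C_t(x)$ decreases to $A(x)$. By Lemma 5.1(ii), $0<\dim A(b)<d$.

Call $x,x'\in W\cap U_r$ *linked* if $x\in A(x')^{[\lambda^2]}$ and $x'\in A(x)^{[\lambda^2]}$. By Lemma 5.1(i), among any $J+1$ points of $W\cap U_r$ there are two with $\varrho(C_t(x),C_t(x'))\le2\log\lambda$ for infinitely many $t$ in the sequence. Letting $t\to0$ shows that these two are linked.

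Suppose that there are points $x_k\in W\cap U_r$ outside $\operatorname{aff}A(b)$ with $x_k\to b$. A maximal set of pairwise unlinked terms has at most $J$ elements. Hence some term $x_l$ is linked to $x_k$ for infinitely many $k$. Since $A(\cdot)$ has closed graph, we obtain

$$x_l\in A(b)^{[\lambda^2]}\subseteq\operatorname{aff}A(b),$$

a contradiction. □

We call a convex problem *polyhedral* if $S=-\operatorname{int}K$ for a closed convex solid cone $K$, and the graph of $F$ is the convex hull of finitely many points. The cone itself need not be polyhedral. For these problems the converse of Theorem 5.4 holds.

**Theorem 5.5.** *If* (P) *is polyhedral, then $W\setminus L$ is exactly the set of flat points.*

*Proof.* Let $b$ be flat. Put $V:=\operatorname{aff}A(b)$ and $k:=\dim V$. We show that for some $c>0$ and all $x$ near $b$,

$$p(x)\ge c\,d(x,V)^{d-k}.\tag{5.3}$$

This gives $G(U,t)=O(t)$ for a neighborhood $U$ of $b$. Then $b\notin L$ by (2.1) and Theorem 5.2, since $W\supseteq A(b)\neq\{b\}$.

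Fix $y_0\in\operatorname{int}K$. For $w$ in the dual cone with $\langle w,y_0\rangle=1$, put $f_w(x):=\min_{y\in F(x)}\langle w,y\rangle$. Let $(x_i,y_i)$ be the vertices of the graph of $F$. Each $f_w$ is convex, and its maximal domains of affinity are polytopes with vertices among the $x_i$. Hence all $f_w$ are affine on the simplices of one triangulation of $M$, which we choose to have $b$ as a vertex.

The functionals $w$ form a weak\* compact set. So the convex hull $\Lambda$ of the $f_w$ is a compact subset of a finite dimensional space, and its members are uniformly Lipschitz. By separation,

$$x\prec u\iff f(x)<f(u)\ \ \forall f\in\Lambda,\qquad A(b)=\{x\in M:f(x)\le f(b)\ \ \forall f\in\Lambda\}.$$

Every minimizer of a member of $\Lambda$ lies in $W$. By the minimax theorem, some $f_0\in\Lambda$ is minimized at $b$. Fix a relative interior point $a$ of $A(b)$, and put $\omega(f):=f(b)-f(a)\ge0$.

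We first claim that $\omega(f)=0$ implies $f>f(b)$ on $M\setminus V$. Such an $f$ is constant on $A(b)$, so $f\ge f(b)$ on $M\cap V$ by convexity. Let $\tau\in[0,1]$ be the largest number for which $g:=(1-\tau)f_0+\tau f$ is minimized over $M$ at $b$. The minimizers of $g$ form a convex subset of $W$ containing $b$, so they lie in $V$ by flatness. As $g$ is polyhedral and $f$ is Lipschitz, there are $c_1,c_2>0$ such that, on $M$,

$$g-g(b)\ge c_1\,d(\cdot,M\cap V),\qquad f-f(b)\ge-c_2\,d(\cdot,M\cap V).$$

Thus $(1-\eta)g+\eta f$ is minimized at $b$ for small $\eta>0$. This forces $\tau=1$ and proves the claim.

Next, there are $R\ge1$ and $c_3>0$ such that every vertex $v$ of the triangulation satisfies

$$f(v)-f(b)+R\,\omega(f)\ge c_3\,d(v,V)\qquad(f\in\Lambda).\tag{5.4}$$

For $v\notin V$, this follows from the claim and the compactness of $\Lambda$. For $v\in V$, write $a=\eta v+(1-\eta)z$ with $z\in A(b)$ and $0<\eta<1$. Convexity then gives $f(v)-f(b)\ge-\omega(f)/\eta$.

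Every $x$ near $b$ has the form $b+\sum\tau_i(v_i-b)$, where $b$ and the $v_i$ span a simplex of the triangulation, $\tau_i\ge0$ and $\sum\tau_i\le1/(2R)$. Let $Q:=\frac12(a+A(b))$. For $y\in Q$ we have $f(y)\le f(b)-\omega(f)/2$. By (5.4),

$$f(x)-f(y)\ge\sum\tau_i\big(f(v_i)-f(b)+R\,\omega(f)\big)\ge c_3\,d(x,V)\qquad(f\in\Lambda).$$

For $x\notin V$, the uniform Lipschitz bound now shows that $D(x)\supseteq(1-\eta)Q+\eta M$, where $\eta=c_4\,d(x,V)\le1/2$ and $c_4>0$ is a constant. Since $\dim Q=k$, this set has measure at least a positive multiple of $\eta^{d-k}$. This proves (5.3). □

We turn to almost sure convergence. We call (P) *semialgebraic* if $M$ and $\Theta$ are semialgebraic. This is the case when $Y=\mathbb R^m$ has the Euclidean norm and $S$ and the graph of $F$ are semialgebraic. Besides the Tarski–Seidenberg theorem, we use two standard facts [5]:

- The members of a semialgebraic family have a bounded number of connected components.
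- A positive semialgebraic function of $t$ is, for small $t>0$, either bounded or larger than $t^{-\gamma}$ for some $\gamma>0$.

**Theorem 5.6.** *Let* (P) *be convex and semialgebraic. Then $\operatorname{Li}E_n=L$ almost surely. If $W$ is not a singleton, a point $b\in W$ lies outside $L$ if and only if $G(U,t)=O(t)$ for some neighborhood $U$ of $b$.*

*Proof.* Each $b\notin L$ lies in a member $U$ of a countable base for which $\mathbb P(E_n\cap U\neq\emptyset)$ does not tend to one. The event that $E_n$ meets $U$ for all large $n$ then has probability less than one. By the Hewitt–Savage law it has probability zero. So $\operatorname{Li}E_n\subseteq L$ almost surely.

Fix $b\in W$ and $r>0$. We show that either $G(U_r,t)=O(t)$, or there is $\beta>0$ with

$$\mathbb P\big(E_k\cap U_{2r}=\emptyset\text{ for some }k\in[n,2n]\big)=O(n^{-\beta}).\tag{5.5}$$

This suffices, because we may assume that $W$ is not a singleton. If the first alternative holds for some $r$, then $b\notin L$ by Theorem 5.2. Otherwise the Borel–Cantelli lemma along $n=2^j$ gives $b\in\operatorname{Li}E_n$ almost surely, and so $b\in L$. Applying this to a countable dense subset of $L$ gives $L\subseteq\operatorname{Li}E_n$ almost surely.

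If $\mu(W\cap U_{2r})>0$, then (5.5) is clear. Assume that this set is null.

*Step 1: a dichotomy.* Let $v(C)$ be the largest measure of a simplex in $C$. A largest simplex, dilated by the factor $-d$ about its centroid, contains $C$. Hence $v(C)\le\mu(C)\le d^dv(C)$. The function $v(C(u,s))$ is continuous and semialgebraic.

Let $\Omega_t$ be the set of parameters $(u,s)$ of the cells that meet $U_r$ and have $v=t$. For small $t$, every $x\in U_r$ with $p(x)\le t$ lies in such a cell, obtained from $C_t(x)$ by raising the level $s$. Let $N$ bound the number of components of $\Omega_t$. Let $R(t)$ be the supremum of $\min_{i<j}e^{\varrho(C_i,C_j)}$ over all $(N+1)$-tuples of cells with parameters in $\Omega_t$. This function is semialgebraic, and it is finite by Lemma 2.4.

Suppose that $R(t)\le R_0$ for small $t$. A maximal family of these cells with pairwise distances greater than $\log R_0$ has at most $N$ members. By (2.4), $G(U_r,t)\le N(4R_0)^dd^dt$, which is the first alternative.

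Otherwise $R(t)>t^{-\gamma}$ for small $t$. Then one component of $\Omega_t$ contains the parameters of two cells at distance at least $\gamma\log(1/t)$. Put $\varepsilon:=\kappa/4$ and $\ell:=\log(3d^{d+1}/\varepsilon)$. By connectedness, this component gives cells $C_1,\dots,C_q$ with $\varrho(C_1,C_i)=(i-1)\ell$ and $q\ge(\gamma/\ell)\log(1/t)$. The triangle inequality, (2.5) and (2.2) yield

$$\mu(C_i)\le d^dt,\qquad\mu(C_i\cap U_{2r})\ge\kappa t,\qquad\mu(C_i\cap C_j)\le\varepsilon^{|i-j|}t\quad(i\ne j).\tag{5.6}$$

*Step 2: proof of* (5.5). Take $t:=1/(16(d^d+1)n)$. Let $N_1$ and $N_2-N_1$ be Poisson variables, independent of each other and of the sample, with $\mathbb EN_1=n/2$ and $\mathbb EN_2=4n$. Except with exponentially small probability, $N_1\le n$ and $N_2\ge2n$.

Let $\Pi_1$ consist of the points among $X_1,\dots,X_{N_1}$ that lie in $U_{2r}$. Let $\Pi_2$ consist of the points among $X_1,\dots,X_{N_2}$ that lie outside $U_{2r}$. These are independent Poisson processes.

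Put $\chi:=\sum_i\mathbf 1_{C_i}$. Grouping index sets by their smallest and largest elements, we get from (5.6)

$$\int(2^\chi-1)\,d\mu=\sum_{I\ne\emptyset}\mu\Big(\bigcap_{i\in I}C_i\Big)\le qt\Big(d^d+\sum_{l\ge1}2^{l-1}\varepsilon^l\Big)\le q(d^d+1)t.$$

The exponential formula for Poisson processes gives $\mathbb E\,2^{\sum_{z\in\Pi_2}\chi(z)}\le e^{q/4}$. Hence, except with probability at most $(e^{1/4}/\sqrt2)^q$, at least $q/2$ of the cells miss $\Pi_2$.

By (5.6) and Bonferroni's inequality, the union of these cells meets $U_{2r}$ in measure at least $q\kappa t/4$. Given $\Pi_2$, this union misses $\Pi_1$ with probability at most $e^{-nq\kappa t/8}$. Since $nt$ is constant and $q$ is at least a positive multiple of $\log n$, all exceptional probabilities are $O(n^{-\beta})$ for some $\beta>0$.

Outside the exceptional events, there is a cell $C(u,s)$ such that $\emptyset\ne C(u,s)\cap M_k\subseteq U_{2r}$ for all $k\in[n,2n]$. A minimizer of $\Theta(\cdot,u)$ over $M_k$ then lies in $E_k\cap U_{2r}$. This proves (5.5). □

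Combining Theorems 3.2 and 5.4–5.6 with the compactness of $W$, we obtain the following convergence criteria. In (ii) we may use the Euclidean norm on $Y$, because $E_n$, $W$ and the flat points do not depend on the norm.

**Corollary 5.7.** *Let* (P) *be convex.*

(i) *If there is no flat point, then the Hausdorff distance between $E_n$ and $W$ tends to zero in probability. It does so almost surely if* (P) *is also semialgebraic.*

(ii) *If* (P) *is polyhedral, $Y=\mathbb R^m$ and $K$ is semialgebraic, then almost surely*

$$\operatorname{Li}E_n=\{b\in W:b\text{ is not flat}\},\qquad\operatorname{Ls}E_n=W.$$

*In this case $E_n$ converges almost surely if there is no flat point, and diverges almost surely otherwise.*

The lower limit can differ from both outer sets in (1.1), even for a linear problem.

**Example 5.8.** Let $K=\mathbb R^3_+$, $F(x)=\{x\}$ and $M=\{x\in[0,1]^3:x_1+x_2\ge1\}$. Then $p(x)=(x_1+x_2-1)^2x_3$. So $W$ is the union of the rectangle $R=M\cap\{x_1+x_2=1\}$ and the triangle $T=M\cap\{x_3=0\}$. The minimal solutions, all of them strict, form the edge $R\cap T$.

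For $b\in T\setminus R$, the set $A(b)$ is a triangle and $b$ is flat. For $b\in R$, we have $\dim A(b)\le1$ and $b$ is not flat. Hence, almost surely,

$$\operatorname{Li}E_n=R,\qquad\operatorname{Ls}E_n=R\cup T.$$

If we add the constraint $x_3\ge x_1+x_2-1$, then $W=R$ and no point is flat. Now $E_n$ converges almost surely to the whole rectangle, although the minimal solutions still form only one of its edges.

To show that the hypotheses of Theorems 5.5 and 5.6 cannot be dropped, we use the following lemma.

**Lemma 5.9.** *Let $z_1,z_2,\dots$ be independent and uniform on $[0,1]$. Let $I_n\subseteq\{1,\dots,n\}$ be random sets, jointly independent of the $z_i$, such that $\mathbb P(i\in I_n)$ is the same for all $i\le n$. If $\mathbb E|I_n|=O(\log\log n)$, then $\operatorname{Li}\{z_i:i\in I_n\}=\emptyset$ almost surely.*

*Proof.* Put $n_j:=j^{3j}$, so that $\mathbb E|I_{n_j}|=O(\log j)$. The probability that $I_{n_{j+1}}$ meets $\{1,\dots,n_j\}$ is $O(j^{-3}\log j)$. Hence, almost surely, the sets $I_{n_j}$ with $j$ large are pairwise disjoint. By Fatou's lemma, almost surely

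$$B:=\liminf_{k\to\infty}\frac1{k2^k}\sum_{j\le2^k}|I_{n_j}|<\infty.$$

Condition on the sets $I_n$, and choose $\delta>0$ with $2(1-\delta)^{B+1}>1$. By Jensen's inequality, for infinitely many $k$,

$$\sum_{j\le2^k}(1-\delta)^{|I_{n_j}|}\ge2^k(1-\delta)^{(B+1)k}.$$

So the series diverges. By the second Borel–Cantelli lemma, almost surely every rational interval of length at most $\delta$ misses $\{z_i:i\in I_{n_j}\}$ for infinitely many $j$. □

**Example 5.10.** Let $\varphi(y):=y/\log\log(1/y)$ and $\varphi(0):=0$. For small $c>0$, the function $\varphi$ is convex on $[0,c]$ and $\varphi(y)\le y/2$ there. Let $K=\mathbb R^2_+$ and

$$M:=\{(y_1,y_2,z):0\le y_1\le c,\ \varphi(y_1)\le y_2\le y_1,\ 0\le z\le1\},\qquad F(y,z):=\{y\}.$$

Then $W=\{(0,0)\}\times[0,1]$, and all its points are flat.

For $y\neq0$, the projection of $\operatorname{cl}D(y,z)$ to the $y$-plane lies in $[0,y_1]\times[0,y_2]$. It contains $0$, $y$, $(y_2,y_2)$ and $(y_2,y_2/2)$. So $p$ lies between two positive multiples of $y_1y_2$.

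In the coordinates $s=y_1y_2$ and $\sigma=\log(y_1/y_2)$, the area element is $\frac12\,ds\,d\sigma$, and $0\le\sigma\le\log\log\log(1/y_1)$. Thus $G(U,t)$ has exact order $t\log\log\log(1/t)$ for every open set $U$ meeting $W$. By (2.1), $\nu_n(U)$ has exact order $\log\log\log n$.

Theorem 5.2 gives $L=W$. On the other hand, the indices of the points of $E_n$ depend only on the $y$-coordinates. Lemma 5.9 therefore gives $\operatorname{Li}E_n=\emptyset$ almost surely.

## 6. STABILITY *VIA* RANKED SCALARIZATION

Almost sure convergence can be restored for every convex problem by retaining a few more points from each scalar problem. Let $E_n^k$ be the set of $x\in M_n$ that are among the $k$ best points of some problem $(\mathrm P_n(u))$ with $u\in M_n$. By this we mean that fewer than $k$ sample points have a smaller objective value. By Lemma 2.1,

$$E_n^k=\{x\in M_n:|D(x)\cap M_n|<k\}.$$

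Thus $E^1_n=E_n$, and no tolerance on objective values has to be chosen.

**Theorem 6.1.** *Let $(k_n)$ be positive integers with $k_n/n\to0$.*

(i) *If $k_n/\log\log n\to\infty$, then for every convex problem $E_n^{k_n}$ converges to $W$ in the Painlevé–Kuratowski sense almost surely.*

(ii) *If $k_n=O(\log\log n)$, then there is a polyhedral problem for which $\operatorname{Li}E_n^{k_n}=\emptyset$ almost surely.*

*Proof.* (i) If $b\notin W$, there are nonempty members $U\ni b$ and $U'$ of a countable base such that $y\prec x$ for all $y\in U'$ and $x\in U$. By the strong law of large numbers, $U'$ eventually contains at least $k_n$ sample points. Hence $\operatorname{Ls}E_n^{k_n}\subseteq W$ almost surely.

Let $b\in W$ and $r>0$. It remains to show that almost surely $E_n^{k_n}$ meets $U_{2r}$ for all large $n$. This is clear if $\mu(W\cap U_{2r})>0$. Otherwise, for large $j$ put

$$k:=\min\{k_n:2^j\le n\le2^{j+1}\},\qquad t:=k2^{-j-3},\qquad C:=C_t(b).$$

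The number of points of $M_{2^{j+1}}$ in $C$ is binomial with mean $k/4$. It is at least $k$ with probability at most $(e/4)^k$. By (2.2), $M_{2^j}$ misses $C\cap U_{2r}$ with probability at most $e^{-\kappa k/8}$. Both bounds are summable in $j$, since $k/\log j\to\infty$.

When neither event occurs, take $x\in M_{2^j}\cap C\cap U_{2r}$. As $D(x)\subseteq C$, we have $x\in E_n^{k_n}$ for $2^j\le n\le2^{j+1}$. The Borel–Cantelli lemma completes the proof.

(ii) Take $M=[0,1]^2$, $K=\mathbb R_+$ and $F(y,z)=\{y\}$. Then $E_n^{k_n}$ consists of the $k_n$ sample points with the smallest first coordinates, and Lemma 5.9 applies. □

## 7. CONCLUSIONS

For random samples of the feasible set, we determined the almost sure upper limit of the scheme of [16] for continuous problems on compact sets. For convex problems under uniform sampling, this limit is the whole set of weak minimizers, and we characterized the lower limit in probability. Flat points are the only obstruction to convergence in probability, and for polyhedral problems each of them is an obstruction. For semialgebraic convex problems the same lower limit is attained almost surely. Retaining $k_n=o(n)$ points per scalar problem, with $k_n/\log\log n\to\infty$, gives almost sure convergence for every convex problem.

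We have not characterized the almost sure lower limit for convex problems that are not semialgebraic, where Example 5.10 shows that it can be smaller than $L$. The lower limits for nonconvex problems also remain to be determined.
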